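# For Universal Multiclass Online Learning with Unbounded Effective Label Space, Bandit Feedback Multiplies the Almost-Sure Regret by 2 to 2√2

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Shaeiri, and Wang (2025) proved that, over a countable label space, the same concept classes are universally online learnable under bandit feedback and under full supervision. Their agnostic learner has regret $\tilde O(T^{3/4})$ almost surely. We determine how far this guarantee can be improved, and we show that the equivalence extends to the rate but not to the leading constant.

For every learnable class with at least two concepts, the optimal almost-sure regret has order $\sqrt{T\log\log T}$ under both kinds of feedback. Under full supervision, the optimal constant is $1/\sqrt2$. Under bandit feedback with effective label space size $K\le\infty$, it lies between $\sqrt2(1-1/K)$ and $2(1-1/K)$. Bandit feedback is therefore strictly worse whenever $K\ge3$, but by a bounded factor. For $K=\infty$, both ends are attained by classes of Littlestone dimension one: the constant is exactly $\sqrt2$ for the constant functions on $\mathbb N$, and exactly $2$ for a class of labeled singletons.

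**Keywords:** Online Learning, Universal Learning, Bandit Feedback, Law of the Iterated Logarithm

## 1. Introduction

Suppose that a help desk routes each request to one of many teams and learns only whether the chosen team was the right one. The desk never closes, and it experiences a single run of its routing rule. Its operator wants a guarantee that holds on this run, at all sufficiently late times. How much better could this guarantee be if the right team were always revealed?

This is a question about multiclass online learning under bandit feedback in the *universal* framework, where the time at which a guarantee takes effect may depend on the data. Hanneke, Shaeiri, and Wang (2025), henceforth HSW, gave a qualitative answer. With countably many labels and either kind of feedback, sublinear regret is possible exactly when the class has no infinite multiclass Littlestone tree. The proof of their Theorem 15 bounds the realized regret by $O(T^{3/4}\log^{3/2}T)$ almost surely.

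We give a quantitative answer in the form of laws of the iterated logarithm. One might expect a factor $\sqrt K$, as in $K$-armed bandits, and hence a slower rate with infinitely many labels. In fact, the factor never exceeds $2\sqrt2$, and this number cannot be lowered.

### 1.1. Related Work and Backgrounds

**Universal Learning.** The framework is due to Bousquet et al. (2021). The exponent $3/4$ in HSW comes from the EXPINF algorithm of Blanchard, Hanneke, and Jaillet (2022). Under full supervision, $\tilde O(\sqrt T)$ expected regret is known in the non-uniform model of Lu (2023) and the transductive model of Hanneke and Wang (2026).

**Bandit Feedback.** For a finite class $\mathcal C$, Erez et al. (2024) obtain expected regret $\tilde O(|\mathcal C|+\sqrt T)$ by exploiting the fact that only one label is correct. We exploit the same fact, and theirs is the closest earlier upper bound. For general $K$-armed bandits at a fixed horizon, Gerchinovitz and Lattimore (2016) and Bacchiocchi, Cesari, and Colomboni (2026) prove high-probability lower bounds that are tight up to constants. These results do not determine almost-sure constants for classification.

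**Anytime Regret.** Harvey et al. (2020) found the optimal anytime constant for two experts when the loss is averaged over the learner's randomization. Sampling the prediction adds a martingale with iterated-logarithm fluctuations; see, for example, Balsubramani (2026). Our result for full supervision is a routine consequence of such facts and serves as a benchmark. Our contribution concerns bandit feedback.

### 1.2. Overview of the Main Results

Let $\kappa^{\rm fs}(\mathcal C)$ and $\kappa^{\rm bf}(\mathcal C)$ be the best almost-sure bounds on
$$\limsup_{T\to\infty}\frac{R_T}{\sqrt{T\log\log T}}$$
under full supervision and bandit feedback, respectively. Here $R_T$ is the realized regret (see Section 2). Put $\mathcal C(x)=\{h(x):h\in\mathcal C\}$. The effective label space size is $K=\sup_x|\mathcal C(x)|$, and we set $1/\infty=0$. The label space is always countable.

#### 1.2.1. GENERAL CLASSES

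**Theorem 1** *If $\mathcal C$ has no infinite multiclass Littlestone tree and $2\le K\le\infty$, then*
$$\kappa^{\rm fs}(\mathcal C)=\frac1{\sqrt2},\qquad \sqrt2\Big(1-\frac1K\Big)\le\kappa^{\rm bf}(\mathcal C)\le2\Big(1-\frac1K\Big).$$

Thus $\kappa^{\rm bf}/\kappa^{\rm fs}\ge4/3$ when $K\ge3$, and the ratio lies in $[2,2\sqrt2]$ when $K=\infty$.

#### 1.2.2. EXTREMAL CLASSES

Take instances in $\mathbb N$ and labels in $\{\bot,0,1,2,\dots\}$. The class $\mathcal S_K$ of *labeled singletons* consists of $h_0\equiv0$ and the functions $h_{j,y}(x)=y\,\mathbb I[x=j]$, for $j\in\mathbb N$ and $1\le y<K$. No concept outputs $\bot$, but an agnostic adversary may use it.

**Theorem 2** *For every $2\le K\le\infty$, we have $\kappa^{\rm bf}(\mathcal S_K)=2(1-1/K)$.*

**Theorem 3** *The class of all constant functions with values in $\mathbb N$ has $\kappa^{\rm bf}=\sqrt2$.*

The latter class is the motivating example of HSW. Both it and $\mathcal S_\infty$ have Littlestone dimension one and $K=\infty$, so these two parameters do not determine the constant. All our lower bounds use oblivious adversaries, and all our upper bounds hold against adaptive ones.

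### 1.3. Overview of the Techniques

#### 1.3.1. LOWER BOUNDS

An event of probability $1/\log n$ occurs infinitely often if it is attempted at geometrically growing scales $n$. We construct such events by a change of measure, in the tradition of Lai and Robbins (1985), which also tilts the labels that the learner does not see.

A single phase gives the constant $\sqrt2$. To reach $2$, we present fresh instances in successive phases. Exploring each one consumes part of the regret allowance. A smaller remaining allowance makes smaller gaps dangerous, and ruling these out is more expensive. The resulting recursion exhausts any allowance with constant below $2$.

#### 1.3.2. UPPER BOUNDS

We use exponential weights with optimistic estimates (Auer et al., 2002; Beygelzimer et al., 2011) and fixed share (Herbster and Warmuth, 1998). Sharp concentration is unavailable for experts of very small weight. Such an expert receives one large bonus per epoch, which covers its estimation error. This is related to the negative regret terms of Agarwal et al. (2017) and Lee et al. (2020).

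For constant functions, the set of competitive labels changes at very few scales. Between changes, all competitive labels occur about equally often, which permits less optimism.

### 1.4. Organization

Section 2 gives the definitions and treats full supervision. Sections 3 and 4 prove the lower and upper bounds for bandit feedback. Section 5 lists open questions.

## 2. Notations, Definitions, and Preliminaries

**Model Setting.** We use the agnostic protocol of HSW. In round $t$, the adversary chooses $(X_t,Y_t,Y_t^*)$ as a function of the past predictions. Every prefix of $(X_t,Y^*_t)_t$ must be consistent with some concept. The learner sees $X_t$ and draws $\hat Y_t$ from a distribution $p_t$ determined by its observations. It then receives $Y_t$ (full supervision) or $\mathbb I[\hat Y_t\ne Y_t]$ (bandit feedback). Set
$$R_T=\sum_{t\le T}\big(\mathbb I[\hat Y_t\ne Y_t]-\mathbb I[Y_t^*\ne Y_t]\big),\qquad L_T=\log\log\max\{T,16\},\qquad\phi(T)=\sqrt{TL_T}.$$
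We write $R_T(h)$ for the regret when $Y_t^*=h(X_t)$.

**Definition 4 (Almost-sure constant)** *For either kind of feedback, $\kappa(\mathcal C)$ is the infimum of all $c$ for which some learner satisfies $\limsup_TR_T/\phi(T)\le c$ almost surely against every adversary.*

**Probabilistic Tools.** Let $\mathbb E_t$ condition on everything before the draw of $\hat Y_t$. We use the following standard facts.

- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.
- *Strong law.* If $\mathbb E_t\xi_t^2=O(t^\alpha)$ with $\alpha>-1$, then $\sum_{t\le T}(\xi_t-\mathbb E_t\xi_t)=o(T^\gamma)$ almost surely for each $\gamma>(1+\alpha)/2$.
- *Freedman's inequality (1975).* Let a martingale have increments bounded by $a$. The probability that it reaches $x$ while its total conditional variance is at most $v$ is at most $\exp(-x^2/(2v+2ax))$.

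**Experts and Epochs.** We need one result of HSW.

**Lemma 5 (HSW, first proof of Theorem 8)** *If $\mathcal C$ has no infinite multiclass Littlestone tree, there are experts $i\in\mathbb N$, with advice $e_t(i)$ depending only on $X_{\le t}$, such that for every admissible $(X_t,Y_t^*)_t$ some $i$ satisfies $e_t(i)=Y_t^*$ for all $t$.*

We may assume $e_t(i)\in\mathcal C(X_t)$, by replacing any other advice. If $K<\infty$, we add $K$ experts whose advice always covers $\mathcal C(X_t)$.

An *epoch* is an interval $[n,2n)$, where $n$ is a power of two. In this epoch our learners use the first $N=\lceil L_n^{1/4}\rceil$ experts. They begin at a sufficiently late epoch and predict arbitrarily before it. Sums involving expert $i$ run over the rounds in which it is in use, and $R_T(i)$ is the regret to $i$ over those rounds. Each expert is absent for only finitely many rounds, so it suffices to bound every $R_T(i)$ almost surely.

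**Proof of Theorem 1 for full supervision** Restart exponential weights in each epoch. Its standard guarantee gives
$$\sum_{t\le T}\big(\mathbb I[e_t(i)=Y_t]-p_t(Y_t)\big)\le O(\sqrt{T\log N})=o(\phi(T)).$$
The rest of $R_T(i)$ is a martingale with bounded increments and conditional variances at most $1/4$. Fix $\rho>1$. By Freedman's inequality, it reaches $\rho\sqrt{\rho^j(\log j)/2}$ before time $\rho^j$ with probability at most $j^{-\rho^2+o(1)}$. Borel–Cantelli and $\rho\downarrow1$ give $\kappa^{\rm fs}\le1/\sqrt2$.

Conversely, repeat an instance on which two concepts disagree, and choose between their labels by fair coins. We may assume that the learner predicts one of these labels. Its mistakes are then independent fair coins, while one of the two concepts errs at most $T/2$ times. By the law of the iterated logarithm, one of the concepts has $\limsup R_T(h)/\phi(T)\ge1/\sqrt2$ with positive probability. Fubini's theorem lets us fix the label sequence. ∎

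## 3. Lower Bounds

In this section $\delta=\sqrt{L_n/n}$, so that $\phi(n)=n\delta$. An *environment* is a fixed instance sequence together with independent labels $Y_t\sim q_t$.

**Definition 6 (Attack)** *For $c>0$, a $c$-attack consists of a finite $\mathcal H\subseteq\mathcal C$, integers $d,M$, and, for each large $n$, a list of $M$ environments of length $dn$, such that:*

1. *In every environment, $\max_yq_t(y)-q_t(h(X_t))=O(\delta)$ uniformly over $t$ and $h\in\mathcal H$.*
2. *For every bandit learner, some environment, some $h\in\mathcal H$, and some $j\le d$ satisfy $\mathbb P(R_{jn}(h)\ge c\,\phi(jn))\ge1/\log n$.*

**Lemma 7** *If there is a $c$-attack, then $\kappa^{\rm bf}(\mathcal C)\ge c$.*

**Proof** Fix a learner and a large integer $B$. Play consecutive blocks with $n=B^k$, for all large $k$. In each block, choose an environment uniformly and independently.

Given the past, the learner's continuation is again a learner. So block $k$ contains an event as in item 2 with conditional probability at least $1/(Mk\log B)$. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many blocks do, and the same $h$ serves infinitely often.

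Put $\alpha=d/(B-1)$. There are $s_k\le\alpha B^k$ rounds before block $k$. By item 1, the conditional means of the regret increments in these rounds sum to at least $-O(\phi(s_k))$. Azuma's inequality and Borel–Cantelli then give $R_{s_k}(h)\ge-C_0\phi(s_k)$ for all large $k$, with $C_0$ independent of $B$. Hence some $h\in\mathcal H$ satisfies
$$\limsup_T\frac{R_T(h)}{\phi(T)}\ge\frac{c-C_0\sqrt\alpha}{\sqrt{1+\alpha}}$$
with positive probability. Fix the data sequence by Fubini's theorem, and let $B\to\infty$. ∎

To verify item 2, we compare the law $P$ of the first $jn$ rounds with an auxiliary law $Q$. Under $Q$, the same learner is run, but $Y_t$ is drawn *after* the prediction, from a distribution $\mu_t(\cdot\mid\hat Y_t)$. Assume that all $q_t$ and $\mu_t(\cdot\mid\hat y)$ are supported on a fixed finite set $\mathcal A$, and are within $O(\delta)$ of a fixed distribution $q$ that is positive on $\mathcal A$. Define
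$$J=\frac12\sum_{t\le jn}\sum_{y\in\mathcal A}\frac{(\mu_t(y\mid\hat Y_t)-q_t(y))^2}{q(y)},\qquad\Delta=\sum_{t\le jn}\big(\mu_t(h(X_t)\mid\hat Y_t)-\mu_t(\hat Y_t\mid\hat Y_t)\big).$$

**Lemma 8** *Fix $j$, $c<C$, $\gamma<1$, and $\rho>0$. Suppose that $Q\big(J\le\gamma L_n,\ \Delta\ge C\sqrt j\,\phi(n)\big)\ge\rho$. Then $P(R_{jn}(h)\ge c\,\phi(jn))\ge1/\log n$, provided $n$ exceeds a threshold independent of the learner.*

**Proof** The log-likelihood ratio is $\Lambda=\sum_t\log(\mu_t(Y_t\mid\hat Y_t)/q_t(Y_t))$. Its terms are $O(\delta)$. Under $Q$, their means given the past and $\hat Y_t$ sum to $J+O(n\delta^3)$. The corresponding means of the regret increments sum to $\Delta$.

The two centered sums have variances $O(L_n)$ and $O(n)$. By Chebyshev's inequality, the event
$$E=\{\Lambda\le(1+\gamma)L_n/2,\ \ R_{jn}(h)\ge c\,\phi(jn)\}$$
has $Q(E)\ge\rho/2$ for large $n$. Therefore $P(E)\ge(\rho/2)(\log n)^{-(1+\gamma)/2}\ge1/\log n$. ∎

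### 3.1. Every Class

**Proof of the bandit lower bound in Theorem 1** Fix a finite $k$ with $2\le k\le K$. Choose an instance $x$ and a set $\mathcal A\subseteq\mathcal C(x)$ of size $k$. Let $\mathcal H$ contain one concept for each label in $\mathcal A$, and play $x$ in every round.

Put $b=1/k$, $f_i(y)=\mathbb I[y=i]-b$, and $\lambda=\alpha\delta$, where $0<\alpha<\sqrt2/(1-b)$. Let $q$ be uniform on $\mathcal A$. For $i,y\in\mathcal A$, define environment $i$ and its auxiliary law $Q_i$ by
$$q^i(y)=b+\lambda(1-2b)f_i(y),\qquad\mu^i(y\mid\hat y)=q^i(y)-\lambda f_i(\hat y)f_i(y).$$
For every $\hat y\in\mathcal A$, we have $\mu^i(\hat y\mid\hat y)=b-\lambda b(1-b)$, regardless of $i$. Predictions outside $\mathcal A$ are always wrong. Thus the predictions have the same law under all $Q_i$. Consequently, some $i$ is predicted at most $bn$ times in $n$ rounds with $Q_i$-probability at least $b$.

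Use $\sum_{y\in\mathcal A}f_i(y)^2=1-b$ and $f_i(\hat y)^2=(1-2b)\mathbb I[\hat y=i]+b^2$. On the event above, they give
$$J\le\frac{\lambda^2(1-b)}{2b}\cdot nb(1-b)=\frac{\alpha^2(1-b)^2}2L_n.$$
Take $h\in\mathcal H$ with $h(x)=i$. Each prediction other than $i$ contributes at least $\lambda(1-b)$ to $\Delta$, so $\Delta\ge\alpha(1-b)^2\phi(n)$.

Lemma 8 now gives a $c$-attack for each $c<\sqrt2(1-b)$. Apply Lemma 7, taking $k=K$ or letting $k\to\infty$. ∎

### 3.2. Labeled Singletons

The constant $2$ comes from the following recursion.

**Lemma 9** *Let $C>0$ and $C^2/4<\nu<1$. Set $r_0=0$. For $j\ge1$, define $g_j>0$, $z_j$, and $r_j$ by*
$$z_j=C\sqrt j-r_{j-1}+g_j,\qquad g_jz_j=\nu/2,\qquad r_j=r_{j-1}+g_j.$$
*Then $r_d\ge C\sqrt d$ for some $d\ge1$.*

**Proof** Otherwise $z_j\ge g_j$, and hence $g_j\le1$, for every $j$. Let $\rho=\liminf r_j/\sqrt j\in[0,C]$. For each $\varepsilon>0$, eventually $z_j\le(C-\rho+\varepsilon)\sqrt j$. Summing $g_j=\nu/(2z_j)$ gives $\rho\ge\nu/(C-\rho+\varepsilon)$. Hence $\nu\le\rho(C-\rho)\le C^2/4$, a contradiction. ∎

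**Proof of Theorem 2** On a realizable sequence, a fully supervised learner that predicts $0$ identifies the concept at its first mistake. So $\mathcal S_K$ has Littlestone dimension one, and the upper bound follows from Theorem 1, whose proof is completed in Section 4.1.

For the lower bound, fix a finite $k$ with $2\le k\le K$, and fix $0<c<C<2(1-1/k)$. Choose $a<1/k$ close to $1/k$, and choose $\nu$, so that
$$1-ka<a/2,\qquad C^2/4<\nu<v:=(k-1)a(1-a).$$
Take $d,g_j,z_j,r_j$ from Lemma 9. Let $q$ give mass $a$ to each of $0,\dots,k-1$ and the remaining mass to $\bot$.

*The environments.* There are $d$ phases of $n$ rounds, and phase $j$ uses instance $j$. Under $P_0$, the label law $q^0_t$ in phase $j$ gives mass $a$ to $0$, mass $a-z_j\delta$ to each of $1,\dots,k-1$, and the rest to $\bot$.

For $j\le d$ and $1\le y<k$, the environment $P_{j,y}$ differs from $P_0$ only in phase $j$, where it moves mass $2z_j\delta$ from $\bot$ to $y$. Let $\mathcal H$ consist of $h_0$ and the corresponding $h_{j,y}$. Item 1 of Definition 6 holds.

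*The learner's options.* Define
$$\Gamma_j=\sum_{t\in\text{phase }j}\big(a-q_t^0(\hat Y_t)\big).$$
For large $n$, each prediction other than $0$ contributes at least $z_j\delta$, and each prediction of $\bot$ contributes at least $a/2$. Let $E_0$ be the event that $\Gamma_j\ge g_j\phi(n)$ for all $j$.

Outside $E_0$, consider the first phase $j$ in which this inequality fails. It has fewer than $g_jn/z_j$ predictions other than $0$, and $O(\phi(n))$ predictions of $\bot$. Some $y\in\{1,\dots,k-1\}$ is predicted at most $g_jn/((k-1)z_j)$ times in it. Call this event $E_{j,y}$. One of the events $E_0,E_{j,y}$ has $P_0$-probability at least $1/(dk)$.

*Case $E_0$.* Take $P=Q=P_0$ and $h=h_0$. On $E_0$ we have $J=0$ and $\Delta\ge r_d\phi(n)\ge C\sqrt d\,\phi(n)$.

*Case $E_{j,y}$.* Take $P=P_{j,y}$ and $h=h_{j,y}$. Let $\mu_t(\cdot\mid\hat y)$ be the label law of $P$, with two exceptions in phase $j$:

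- If $\hat y=\bot$, use $q_t^0$.
- If $\hat y=y$, remove mass $2z_j\delta$ from $y$ and spread it over the other labels in proportion to $q$.

Then $\mu_t(\hat y\mid\hat y)=q_t^0(\hat y)$ for every $\hat y$. Hence $Q(E_{j,y})=P_0(E_{j,y})$. On this event,
$$J\le\frac{g_jn}{(k-1)z_j}\cdot\frac{2z_j^2\delta^2}{a(1-a)}+O(\phi(n)\delta^2)=\frac\nu vL_n+o(1).$$
The first $j-1$ phases contribute at least $r_{j-1}\phi(n)$ to $\Delta$. In phase $j$, all terms are nonnegative, and each prediction of $0$ contributes $z_j\delta$. Therefore
$$\Delta\ge(r_{j-1}+z_j-g_j)\phi(n)=C\sqrt j\,\phi(n).$$

In both cases Lemma 8 verifies item 2. Apply Lemma 7, let $c\uparrow2(1-1/k)$, and take $k=K$ or let $k\to\infty$. ∎

## 4. Upper Bounds

Let $b=1/K$ and $u_t(y)=\mathbb I[y=Y_t]-b$. Abbreviate $u_{t,i}=u_t(e_t(i))$ and $p_{t,i}=p_t(e_t(i))$. Both upper bounds use the following algorithm, with different choices of the *optimism* $\beta_{t,i}$.

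---

**Bandit Algorithm for the Epoch $[n,2n)$**

Set $\theta=n^{-1/2}$. Each expert $i\le N$ starts unmarked, with weight $W(i)=1$. In round $t$:

1. While some unmarked $i$ has $W(i)<n^{-1/4}\sum_jW(j)$, mark $i$ and multiply $W(i)$ by $n^{1/4}$.
2. Put $w_t(i)=W(i)/\sum_jW(j)$. Let $p_t$ be the law of the advice of an expert drawn with probabilities $(1-2N\theta)w_t(i)+2\theta$.
3. Using the observations so far, choose $\beta_{t,i}\in[0,t^{-0.4}]$, with $\beta_{t,i}=0$ for marked $i$.
4. Predict $\hat Y_t\sim p_t$, and compute
$$\hat u_{t,i}=\frac{\mathbb I[\hat Y_t=e_t(i)]\,u_t(\hat Y_t)}{p_{t,i}},\qquad\tilde u_{t,i}=\hat u_{t,i}+(\theta+\beta_{t,i})\hat u_{t,i}^2.$$
5. Multiply each $W(i)$ by $e^{\theta\tilde u_{t,i}}$. Then add $\frac1n\sum_jW(j)$ to every weight.

---

We have $p_{t,i}\ge2\theta$ always, and $p_{t,i}\ge n^{-1/4}/2$ for unmarked $i$. Hence $\theta|\hat u_{t,i}|\le1/2$ and $\beta_{t,i}|\hat u_{t,i}|\le1/2$. Writing $\bar w_t(y)=\sum_{i:e_t(i)=y}w_t(i)$, we also have
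$$\bar w_t(y)\le\frac{p_t(y)}{1-2N\theta}\le2p_t(y),\qquad\|\bar w_t-p_t\|_1\le4N\theta,\qquad\sum_{y\in\mathcal C(X_t)}u_t(y)^2\le1.\tag1$$

Fix an expert $i$. A set $A$ of rounds is *predictable* if the membership of $t$ is determined before $\hat Y_t$ is drawn. Define the estimation error on $A$ and the cost of optimism by
$$D_T(A)=\sum_{t\in A,\,t\le T}(u_{t,i}-\tilde u_{t,i}),\qquad c_t=\sum_jw_t(j)\beta_{t,j}\frac{u_{t,j}^2}{p_{t,j}}.$$
Let $B_T$ be the sum of $\frac18\sqrt n\log n$ over the epochs in which $i$ has been marked by time $T$. Constants in almost-sure bounds may be random.

**Lemma 10** *For each $i$ and each predictable $A$, the following hold almost surely.*

*(a) For all large $l$, the $l$-th epoch meeting $A$ contributes at most $2\sqrt n\log(l+1)$ to $D_T(A)$, for every $T$.*

*(b) Suppose that $i$ is unmarked throughout $A$, and let $V_T=T^{0.9}+\sum_{t\in A,\,t\le T}u_{t,i}^2(1-p_{t,i})/p_{t,i}$. Then*
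$$D_T(A)\le(1+o(1))\sqrt{2L_TV_T}-\sum_{t\in A,\,t\le T}\beta_{t,i}\frac{u_{t,i}^2}{p_{t,i}}+o(\sqrt T).$$

**Proof** Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$,
$$\mathbb E_te^{\theta(u_{t,i}-\tilde u_{t,i})}\le e^{\theta u_{t,i}}(1-\theta u_{t,i})\le1.\tag2$$
Apply Ville's inequality from the first round of $A$ in the $l$-th epoch meeting $A$. The failure probability is at most $(l+1)^{-2}$, which proves (a).

For (b), consider the martingale $\sum_{t\in A,\,t\le T}(u_{t,i}-\hat u_{t,i})$, whose total conditional variance is at most $V_T$. Fix $\rho>1$. While $V_T\le\rho^j$, we have $T\le\rho^{j/0.9}$, so the increments are $O(\rho^{0.28j})$. By Freedman's inequality, the martingale reaches $\rho\sqrt{2\rho^j\log j}$ during this period with probability at most $j^{-\rho^2+o(1)}$.

Take the least $j$ with $V_T\le\rho^j$. Since $V_T=O(T^{5/4})$, we have $\log j\le L_T+O(1)$. Borel–Cantelli and $\rho\downarrow1$ give the first term of the bound.

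Finally, $\beta_{t,i}\hat u_{t,i}^2$ has conditional mean $\beta_{t,i}u_{t,i}^2/p_{t,i}$ and conditional second moment at most $\beta_{t,i}^2/p_{t,i}^3=O(t^{-0.05})$. Apply the strong law, and discard the nonpositive terms $-\theta\hat u_{t,i}^2$. ∎

**Lemma 11** *The following hold almost surely.*

*(a) For every $i$, if $A_0$ is the set of rounds in which $i$ is unmarked, then*
$$R_T(i)\le\sum_{t\le T}c_t+D_T(A_0)-B_T+o(\phi(T)).$$

*(b) Uniformly over $i$ and $s\le T$, we have $R_T(i)-R_s(i)\le O(T^{0.6})$.*

**Proof** We have $|\tilde u_{t,j}|\le2|\hat u_{t,j}|\le1/\theta$. Since $e^x\le1+x+x^2$ for $x\le1$, the multiplication in step 5 increases the logarithm of the total weight by at most $\theta(u_t(\hat Y_t)+Z_t)$, where
$$Z_t=\Big(\frac{\bar w_t(\hat Y_t)}{p_t(\hat Y_t)}-1\Big)u_t(\hat Y_t)+5\theta\sum_jw_t(j)\hat u_{t,j}^2+\sum_jw_t(j)\beta_{t,j}\hat u_{t,j}^2.$$
By (1), the three terms are bounded by absolute constants. Their conditional absolute means are at most $4N\theta$, $10\theta$, and $c_t\le2t^{-0.4}$. So $\mathbb E_tZ_t^2=O(t^{-0.4})$, and the strong law gives
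$$\sum_{t\le T}Z_t\le\sum_{t\le T}c_t+o(\phi(T)),\qquad\sum_{t\le T}|Z_t|=O(T^{0.6}).\tag3$$

Each marking at most doubles the total weight. The additions in step 5 multiply it by at most $e^N$ per epoch. Let $I$ be an interval inside an epoch, and let $\omega$ be the share of the weight held by $i$ at its start. Comparing $W(i)$ with the total weight yields
$$\sum_{t\in I}\big(\tilde u_{t,i}-u_t(\hat Y_t)\big)\le\sum_{t\in I}Z_t+\sqrt n\Big(2N+\log\frac1\omega-\frac{\log n}4\,\mathbb I[i\text{ becomes marked in }I]\Big).\tag4$$

For (a), sum (4) over the epochs, with $\omega=1/N$, and use (3). The markings contribute $-2B_T$. By Lemma 10(a) with $l\le\log_2n$, the estimation error on marked rounds is at most $B_T+O(1)$.

For (b), step 5 ensures $\omega\ge1/(2n)$. Use (2), Ville's inequality, and a union bound over starting rounds and experts. With probability at least $1-N/n$, the estimation error is at most $2\sqrt n\log n$ on every interval of the epoch. Apply Borel–Cantelli, split $(s,T]$ by epochs, and use (3) and (4). ∎

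### 4.1. Every Class

**Proof of the bandit upper bound in Theorem 1** Put $\sigma=1-b$ and $\eta_t=\sigma^{-1}\sqrt{L_t/t}$. For unmarked experts, choose $\beta_{t,i}=\eta_t(1-p_{t,i})/2$. Since $\eta_t$ decreases, Lemma 10(b) gives
$$D_T(A_0)\le(1+o(1))\sqrt{2L_TV_T}-\frac{\eta_TV_T}2+o(\sqrt T)\le(1+o(1))\frac{L_T}{\eta_T}=(\sigma+o(1))\phi(T).$$
By (1), we have $c_t\le(1+o(1))\eta_ts_t/2$, where
$$s_t=\sum_{y\in\mathcal C(X_t)}u_t(y)^2(1-p_t(y))\le1.$$
Also $\sum_{t\le T}\eta_t/2\le\phi(T)/\sigma$. Lemma 11(a) now proves the theorem for $K=\infty$. For finite $K$, it shows that $R_T(i)\le O(\phi(T))$ for every $i$.

Let $K<\infty$ and $\chi_t=\mathbb I[Y_t\in\mathcal C(X_t)]$. One of the $K$ added experts is correct at least $b\sum_{t\le T}\chi_t$ times. The regret bound just obtained and the strong law therefore give
$$\sum_{t\le T}p_t(Y_t)\ge b\sum_{t\le T}\chi_t-o(T).$$
Since $u_t(y)^2=(1-2b)\mathbb I[y=Y_t]+b^2$, we have $s_t\le(1-2b)(\chi_t-p_t(Y_t))+b(1-b)$. It follows that $\sum_{t\le T}s_t\le\sigma^2T+o(T)$.

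Summation by parts gives $\sum_{t\le T}c_t\le(\sigma+o(1))\phi(T)$. By Lemma 11(a), $R_T(i)\le(2\sigma+o(1))\phi(T)$. ∎

### 4.2. Constant Functions

**Proof of Theorem 3** The lower bound is part of Theorem 1. For the upper bound, we have $b=0$ and take $e_t(i)=i$. Fix $\varepsilon\in(0,1/2)$.

*Step 1: competitive labels.* The learner can compute $\hat R_t(i)=\sum_{s\le t}(\hat u_{s,i}-u_s(\hat Y_s))$. The martingale $\hat R_t(i)-R_t(i)$ has variance $O(t^{3/2})$. By Kolmogorov's maximal inequality, its absolute value exceeds $n^{0.8}$ before time $2n$ with probability $O(n^{-0.1})$. Hence, almost surely,
$$|\hat R_t(i)-R_t(i)|\le t^{0.8}\quad\text{for all large }t\text{ and all }i.\tag5$$
Define
$$S_t=\{i\le N:\ \hat R_s(i)\ge-s^{0.9}\text{ for all }s\in[t^{0.9},t-1]\},$$
with $S_t=\emptyset$ before the algorithm starts. A label in $S_t\setminus S_{t+1}$ cannot return before round $t^{10/9}$. Each label thus leaves $O(L_T)$ times up to time $T$, and $S_t$ changes $O(L_T^2)$ times.

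Call round $t$ *calm* if $S_s=S_t$ for all $s\in[\varepsilon^2t,t]$. The other rounds up to $T$ meet only $O(L_T^2)$ epochs. A *run* is a maximal interval of calm rounds, and $S_t$ equals a fixed set $S$ on each run. If a run ends at $t$, then $S_{t+1}\ne S_t$, so the next run starts after $t/\varepsilon^2$.

Let $t$ belong to a run starting at $\tau$. The definition of $S$, together with (5) and Lemma 11(b), gives
$$|R_s(i)|=O(t^{0.9})\quad\text{uniformly over }i\in S\text{ and }\tau-1\le s\le t.\tag6$$

*Step 2: the optimism.* Let $H_t$ count the correct predictions in $[\tau,t)$, and let $H_t(i)$ count those equal to $i$. Put $a_t=t/\sqrt{\log t}$ and
$$\bar\beta_{t,i}=(1+\varepsilon)\sqrt{\frac{L_t}2}\;\frac{\sqrt{H_t(i)+a_t}}{H_t+a_t}\le\frac{\log t}{\sqrt t}.$$
Choose $\beta_{t,i}=\bar\beta_{t,i}$ if $t$ is calm, $i\in S_t$, and $i$ is unmarked. Otherwise choose $\beta_{t,i}=0$.

*Step 3: the cost.* Consider an initial segment $[\tau,T]$ of a run. Let $m=|S|$, and let $H$ count the correct predictions in the segment. By (6), each $i\in S$ is the true label at least $H-O(T^{0.9})$ times. Therefore $mH\le(1+o(1))T$.

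By (1), we have $c_t\le(1+o(1))\sum_{i\in S}\bar\beta_{t,i}u_{t,i}$. The rounds before $T^{0.9}$ contribute $o(\sqrt T)$.

On the remaining rounds, $\bar\beta_{t,i}\le T^{-0.45}\log T$. Moreover, $\log\bar\beta_{t,i}$ is a difference of two nondecreasing sequences, each with range $O(\log T)$. So $\bar\beta_{t,i}$ has total variation $O(T^{-0.45}\log^2T)$. By (6) and summation by parts, replacing $u_{t,i}$ with $u_t(\hat Y_t)$ changes the total by $O(NT^{0.45}\log^2T)=o(\sqrt T)$.

After this replacement, Cauchy–Schwarz bounds the total by
$$(1+\varepsilon)\sqrt{\frac{L_T}2}\sum_{t\in[\tau,T]:\ \hat Y_t=Y_t}\frac{\sqrt{mH_t}+m\sqrt{a_t}}{H_t+a_t}.$$
In this sum, $H_t$ takes each value $h=0,\dots,H-1$ once. The first part of the numerator contributes at most $2\sqrt{mH}$. The second contributes at most
$$m\sum_{h<T}\min\Big\{\frac1{\sqrt{h+1}},\frac{\sqrt{a_T}}{h+1}\Big\}=O(NL_T\sqrt{a_T})=o(\sqrt T).$$
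For large $T$, the segment therefore costs at most $(1+2\varepsilon)\sqrt2\,\phi(T)$. The endpoints of successive runs are separated by a factor of at least $\varepsilon^{-2}$. Thus, for all $T$,
$$\sum_{t\le T}c_t\le\frac{1+2\varepsilon}{1-\varepsilon}\sqrt2\,\phi(T)+O(1).\tag7$$

*Step 4: rounds without optimism.* Fix $i$, and split $A_0$ into three predictable sets:

- $A$ contains the calm rounds with $i\in S_t$.
- $A'$ contains the rounds that are not calm.
- $A''$ contains the calm rounds with $i\notin S_t$.

By Lemma 10(a) and Step 1, $D_T(A')\le O(\sqrt T\log L_T)=o(\phi(T))$.

Suppose that $A''$ meets $[T^{0.9},T]$. Then $\hat R_s(i)<-s^{0.9}$ for some $s\in[T^{0.81},T]$. For large $T$, (5) and Lemma 11(b) give
$$R_T(i)\le-s^{0.9}+s^{0.8}+O(T^{0.6})<0,$$
and there is nothing to prove at this $T$. Otherwise, Lemma 10(a) gives $D_T(A'')\le o(\sqrt T)$.

*Step 5: rounds with optimism.* It remains to show that $D_T(A)\le B_T+o(\sqrt T)$. Define
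$$U_t=\sum_{s\in A,\,s<t}\frac{u_{s,i}}{p_{s,i}}+\sum n\log n,$$
where the last sum is over the epochs in which $i$ became marked before round $t$.

Let $t\in A$ belong to a run starting at $\tau$. Each round of $[\tau,t)$ lies in $A$ or in one of these epochs, and such an epoch has $n=\sqrt{n\log n}\sqrt{n/\log n}$ rounds. Cauchy–Schwarz gives
$$\Big(a_t+\sum_{\tau\le s<t}u_{s,i}\Big)^2\le(a_t+U_t)\Big(a_t+\sum_{\tau\le s<t}u_{s,i}p_{s,i}+O\Big(\frac t{\log t}\Big)\Big).$$
The sum on the left is $H_t+O(t^{0.9})$ by (6). The sum on the right is $H_t(i)+O(t^{0.9})$ by the strong law. All the errors are $o(a_t)$, so
$$\beta_{t,i}\ge(1+\varepsilon-o(1))\sqrt{\frac{L_t}{2(U_t+a_t)}}\qquad(t\in A).\tag8$$

Let $T$ be large, and put $\Psi(x)=(1+\varepsilon/2)\sqrt{2L_T(x+a_T)}$. Consider $t\in[\sqrt T,T]$, so that $L_t\ge L_T-\log2$. There are two ways for $U_t$ to change in round $t$.

- If $t\in A$, then (8) gives $\beta_{t,i}\ge\Psi'(U_t)$. By concavity, $\Psi(U_{t+1})-\Psi(U_t)\le\beta_{t,i}u_{t,i}/p_{t,i}$.
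- If $i$ becomes marked, then $\Psi(U_{t+1})-\Psi(U_t)\le2\sqrt{2L_Tn\log n}\le\frac18\sqrt n\log n$.

Also $U_{\lceil\sqrt T\rceil}=O(T^{5/8})$, so $\Psi(U_{\lceil\sqrt T\rceil})=o(\sqrt T)$. Telescoping yields
$$\Psi(U_{T+1})\le\sum_{t\in A,\,t\le T}\beta_{t,i}\frac{u_{t,i}}{p_{t,i}}+B_T+o(\sqrt T).$$
Since $u_{t,i}^2=u_{t,i}$ and $V_T\le U_{T+1}+a_T$, Lemma 10(b) gives $D_T(A)\le B_T+o(\sqrt T)$.

Combining this with Step 4, (7), and Lemma 11(a), we obtain
$$\limsup_T\frac{R_T(i)}{\phi(T)}\le\sqrt2\,\frac{1+2\varepsilon}{1-\varepsilon}$$
almost surely for every $i$. Let $\varepsilon\downarrow0$. ∎

## 5. Conclusion, Discussion, and Future Directions

For nontrivial learnable classes over countable label spaces, bandit feedback and full supervision have the same optimal almost-sure regret rate, $\sqrt{T\log\log T}$. Their constants differ as soon as the concepts take three labels on some instance. These results concern realized regret along a single run, and they do not determine the optimal constants for expected regret.

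We leave two questions open.

- The proof of Theorem 2 uses finitely many instances for each $c<2$. So the constant for the class of all functions $\{1,\dots,d\}\to\mathbb N$ equals $\sqrt2$ at $d=1$ and tends to $2$. What is its value for each $d$, and which numbers in $[\sqrt2,2]$ occur for some class?
- The upper bound in Theorem 1 is attained for every $K$. The lower bound is attained for $K=\infty$, and for a two-element label space, where the two kinds of feedback coincide. Is it attained for $3\le K<\infty$?

## References

- A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
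- A. Balsubramani. Adaptive Bayes exactly tracks information over intrinsic time. arXiv:2607.08789, 2026.
- A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. Schapire. Contextual bandit algorithms with supervised learning guarantees. AISTATS, 2011.
- M. Blanchard, S. Hanneke, and P. Jaillet. Contextual bandits and optimistically universal learning. 2022. arXiv:2301.00241.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. STOC, 2021.
- L. Erez, A. Cohen, T. Koren, Y. Mansour, and S. Moran. The real price of bandit information in multiclass classification. COLT, 2024.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.
- S. Hanneke, A. Shaeiri, and H. Wang. For universal multiclass online learning, bandit feedback and full supervision are equivalent. ALT, 2025.
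- S. Hanneke and H. Wang. Universal multiclass transductive online learning. arXiv:2605.30479, 2026.
- N. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- Z. Lu. When is inductive inference possible? arXiv:2312.00170, 2023.
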